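# A short proof of the optimal a priori error bound for the Rayleigh-Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sleijpen, van den Eshof, and Smit determined the worst-case error of the Rayleigh-Ritz approximation to the eigenvector for the simple smallest eigenvalue of a real symmetric matrix. Their theorem applies when the squared sine of the angle between the subspace and the eigenvector is less than the ratio of the spectral gap to the spread. We give a short, self-contained proof of the whole theorem: the bound, its sharpness in every dimension $2\le k\le n-1$, and the fact that the smallest Ritz value has the best Ritz vector. The bound follows by adding two elementary inequalities for the residual and applying the arithmetic-geometric mean inequality.

**Key words.** Rayleigh-Ritz method, Ritz vector, residual, a priori error bound, Kantorovich inequality

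**AMS subject classification.** 65F15, 15A42

## 1 Introduction

The Rayleigh-Ritz method extracts approximate eigenvectors from a subspace. Even when the subspace contains a good approximation to an eigenvector, the method need not return it. This note concerns how much accuracy can be lost at the lower end of the spectrum.

Let $A$ be a real symmetric $n\times n$ matrix with orthonormal eigenvectors $x_1,\dots,x_n$ and eigenvalues

$$\lambda_1<\lambda_2\le\dots\le\lambda_n,\qquad \lambda_2<\lambda_n .$$

A Ritz pair $(\theta,u)$ for a $k$-dimensional subspace $\mathcal V\subset\mathbb R^n$ consists of a number $\theta$ and a unit vector $u\in\mathcal V$ whose residual satisfies

$$r\equiv Au-\theta u\perp\mathcal V .$$

These are the eigenpairs of the compression of $A$ to $\mathcal V$. In particular, Ritz vectors for different Ritz values are orthogonal, and the smallest Ritz value $\theta_1$ is the minimum of the Rayleigh quotient on $\mathcal V$. Let $u_1$ be a Ritz vector for $\theta_1$.

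Following [5], we write $\epsilon_{\mathcal V}\equiv\sin^2\angle(\mathcal V,x_1)$ and let $\delta_{\mathcal V}$ be the minimum of $\sin^2\angle(u,x_1)$ over all Ritz vectors $u$. For $\epsilon>0$, the worst-case error is

$$\delta_k(\epsilon)\equiv\max\{\delta_{\mathcal V}\mid \dim\mathcal V=k,\ \epsilon_{\mathcal V}\le\epsilon\}.$$

Sleijpen, van den Eshof, and Smit [5, Theorem 3.1] proved that, for $2\le k\le n-1$ and $0<\epsilon<\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}$,

$$\delta_k(\epsilon)=\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-\kappa\epsilon},\qquad \kappa\equiv\frac{(\lambda_n-\lambda_2)^2}{(\lambda_n-\lambda_1)(\lambda_2-\lambda_1)} . \tag{1}$$

They also showed that, if $\epsilon_{\mathcal V}$ is below the same threshold, then $\theta_1<\lambda_2$ and $u_1$ is the Ritz vector closest to $x_1$. Smit [6] had obtained the case $k=2$ of (1) and conjectured the general case.

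The proof in [5] is the only earlier proof for general $k$ that we know of. It begins with $k=2$. The planes in an auxiliary three-dimensional space are parametrized, and the eigenvectors of the resulting $2\times2$ matrices are analysed, with separate cases for the signs of the parameters. The error is maximized first over the planes and then over a ratio of auxiliary Ritz values. Two further arguments, one of which uses Cauchy interlacing, give $\delta_k\le\delta_2$ and $\delta_2\le\delta_k$.

The proof below works with a single Ritz pair and treats all $k$ at once. It needs no reduction of dimension, parametrization, optimization, or interlacing. Section 2 proves three known inequalities, in a few lines each. Section 3 combines them into the chain (7), which gives the bound, and reads off an extremal subspace from the case of equality. The theorem and the three inequalities are not new. Our contribution is the derivation of the former from the latter.

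## 2 Some well-known inequalities

Shifting $A$ by a multiple of the identity changes neither Ritz vectors nor residuals. We therefore assume in all proofs that $\lambda_1=0$, and we abbreviate

$$a\equiv\lambda_2,\qquad b\equiv\lambda_n,\qquad 0<a<b .$$

The condition on $\epsilon$ becomes $b\epsilon<a$, and $\kappa=(b-a)^2/(ab)$. We denote by $p$ the orthogonal projection of $x_1$ on $\mathcal V$, so that $\|x_1-p\|^2=\epsilon_{\mathcal V}$ and $\|p\|^2=1-\epsilon_{\mathcal V}$.

In the next lemma, (2) is the classical a priori bound for the first Ritz value; see [4] and [5, Theorem 2.1]. Inequality (3) is due to Knyazev [3]. Inequality (4) is a case of the Diaz-Metcalf inequality [1]. It comes from the sign of a quadratic polynomial on the spectrum, as does Temple's bound; see [7, Section 2].

**Lemma 2.1.** *Let $\lambda_1=0$ and $\epsilon_{\mathcal V}\le\epsilon<1$. Then*

$$0\le\theta_1\le b\epsilon . \tag{2}$$

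*Moreover, every Ritz pair $(\theta,u)$, with residual $r$ and $s\equiv\sin^2\angle(u,x_1)$, satisfies*

$$\theta^2(1-s)\le\epsilon\|r\|^2, \tag{3}$$

$$\theta^2+\|r\|^2+abs\le(a+b)\theta . \tag{4}$$

*Proof.* We have $0\le A\le b(I-x_1x_1^T)$. So $\theta_1\ge0$, and the Rayleigh quotient of $p\in\mathcal V$ is at most $b\sin^2\angle(p,x_1)=b\epsilon_{\mathcal V}$. This gives (2).

Since $r\perp p$ and $Ax_1=0$, we have $r^T(x_1-p)=r^Tx_1=-\theta\,u^Tx_1$. The Cauchy-Schwarz inequality gives (3).

Finally, write $u=\sum_i c_ix_i$. For $i\ge2$ we have $(\lambda_i-a)(b-\lambda_i)\ge0$, that is, $\lambda_i^2+ab\le(a+b)\lambda_i$. Multiplying by $c_i^2$ and summing over $i\ge2$ yields $\|Au\|^2+abs\le(a+b)\theta$. Because $r\perp u$, we have $\|Au\|^2=\theta^2+\|r\|^2$, and (4) follows. $\square$

## 3 The sharp upper bound

Following (4) with the arithmetic-geometric mean inequality is a standard way to prove the Kantorovich inequality; compare [1]. We do the same after using (3) to eliminate the residual. The vector (8) below is built from the familiar extremal vector for that inequality. The device of enlarging a subspace orthogonally to a residual is taken from [5].

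**Theorem 3.1** (Sleijpen, van den Eshof, and Smit). *Let $0<\epsilon<\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}$, and let $\delta$ be the right-hand side of the formula for $\delta_k(\epsilon)$ in* (1).

(i) *If $\epsilon_{\mathcal V}\le\epsilon$, then $\theta_1<\lambda_2$ and $\sin^2\angle(u_1,x_1)\le\delta$.*

(ii) *If $\epsilon_{\mathcal V}\le\epsilon$, then $\pm u_1$ are the only Ritz vectors $u$ with*

$$\sin^2\angle(u,x_1)<\tfrac12(1+\epsilon_{\mathcal V}). \tag{5}$$

*In particular, $u_1$ is the Ritz vector that makes the smallest angle with $x_1$.*

(iii) *For each $k\in\{2,\dots,n-1\}$ there is a $k$-dimensional subspace $\mathcal V$ with $\epsilon_{\mathcal V}=\epsilon$ and $\delta_{\mathcal V}=\delta$.*

*Consequently, $\delta_k(\epsilon)=\delta$ for all $k\in\{2,\dots,n-1\}$.*

*Proof.* The expression under the square root in (1) is

$$(1-\epsilon)^2-\kappa\epsilon=(1+\epsilon)^2-\frac{\epsilon(a+b)^2}{ab}=\frac{(a-b\epsilon)(b-a\epsilon)}{ab}>0 .$$

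Hence

$$4ab\,\delta(1+\epsilon-\delta)=\epsilon(a+b)^2\qquad\text{and}\qquad 0<\delta<\tfrac12(1+\epsilon)<1 . \tag{6}$$

(i) Put $\theta=\theta_1$ and $s=\sin^2\angle(u_1,x_1)$. Then

$$(1+\epsilon-s)\,\theta^2+ab\epsilon s\ \le\ \epsilon(a+b)\,\theta\ \le\ (1+\epsilon-\delta)\,\theta^2+ab\epsilon\delta . \tag{7}$$

The first inequality is (3) plus $\epsilon$ times (4). The second is the arithmetic-geometric mean inequality: by (6), the two nonnegative terms on the right have product $\big(\tfrac12\epsilon(a+b)\theta\big)^2$. Comparing the two ends of (7), we get

$$(ab\epsilon-\theta^2)(s-\delta)\le0 .$$

By (2), $0\le\theta\le b\epsilon<a$. So $\theta^2<ab\epsilon$, and therefore $s\le\delta$.

(ii) Every Ritz vector for $\theta_1$ satisfies (5). If $\epsilon_{\mathcal V}>0$, this follows from (i) and (6) with $\epsilon_{\mathcal V}$ in place of $\epsilon$. If $\epsilon_{\mathcal V}=0$, then $\theta_1=0$ by (2), so the vector is $\pm x_1$.

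For a unit vector $u\in\mathcal V$, condition (5) says that $(u^Tp)^2>\frac12\|p\|^2$. By Bessel's inequality, this cannot hold for two orthogonal unit vectors. Thus $\theta_1$ is a simple Ritz value. Every Ritz vector other than $\pm u_1$ is then orthogonal to $u_1$, and so violates (5).

(iii) Take the unit vector

$$u\equiv\sqrt{1-\delta}\;x_1+\sqrt{\frac{\delta b}{a+b}}\;x_2+\sqrt{\frac{\delta a}{a+b}}\;x_n, \tag{8}$$

and put $\theta\equiv u^TAu=2ab\delta/(a+b)$ and $r\equiv Au-\theta u$. Then $r\perp u$ and $\|r\|^2=\|Au\|^2-\theta^2=ab\delta-\theta^2$. By (6), $(1+\epsilon-\delta)\theta^2=ab\epsilon\delta$, so

$$0<(r^Tx_1)^2=\theta^2(1-\delta)=\epsilon(ab\delta-\theta^2)=\epsilon\|r\|^2 .$$

Hence $r^\perp$ is a hyperplane, and the projection $q$ of $x_1$ on it satisfies $\|x_1-q\|^2=\epsilon$.

Since $2\le k\le n-1$, there is a $k$-dimensional subspace $\mathcal V$ with $u,q\in\mathcal V\subset r^\perp$. For this subspace, $q$ is the projection of $x_1$, so $\epsilon_{\mathcal V}=\epsilon$. Also, $(\theta,u)$ is a Ritz pair, and $\sin^2\angle(u,x_1)=\delta<\frac12(1+\epsilon)$. By (ii), $u=\pm u_1$ and $\delta_{\mathcal V}=\delta$. $\square$

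The convenient bound of [5, Corollary 3.3] is also immediate from (6).

**Corollary 3.1.** *For $k\in\{2,\dots,n-1\}$ and $0<\epsilon<\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}$,*

$$\delta_k(\epsilon)\le\epsilon+\frac{\kappa}{2}\,\frac{\epsilon}{1-\epsilon}.$$

*Proof.* The equation in (6) can be written as $(\delta-\epsilon)(1-\delta)=\kappa\epsilon/4$, and the inequality in (6) gives $1-\delta>\frac12(1-\epsilon)$. $\square$

## 4 Future research: interior eigenvalues

Inequality (3) holds for any eigenpair once its eigenvalue has been shifted to zero. Our proofs of (2) and (4), however, use that the rest of the spectrum lies on one side of that eigenvalue. The argument therefore gives no bound for interior eigenvectors, for which the difficulties are discussed in [2] and [5, Section 2]. Harmonic Ritz vectors, proposed for further study in [5, Section 4], also have residuals orthogonal to a known subspace. We have not examined whether an analogue of (7) gives sharp bounds for them.
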